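# A fixed Sylvester's criterion of optimal order for correlation matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ding showed that $m(m+1)/2$ principal minors decide whether a symmetric $m\times m$ matrix is positive semidefinite (PSD). Their minors are chosen after inspecting the matrix, which forces a case distinction when the entries are unknowns. We ask how many principal minors are needed if the list is fixed in advance. For arbitrary symmetric matrices, none of the $2^m-1$ can be omitted. For matrices with unit diagonal, we prove that the shortest list has $\Theta(2^m/m)$ members. More generally, if the principal submatrices of order $d$ are known to be positive definite, the answer is $\Theta(2^m/m^d)$ for each fixed $d$. A list of polynomial length exists if and only if $m-d=O(\sqrt{m\log m})$. We apply the results to case distinctions in nonlinear semidefinite programs, and we determine the order of magnitude in Sterboul's problem on transversals of partitions when the number of classes grows linearly.

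**Keywords**: correlation matrix; covering code; positive semidefinite; principal minor; set partition

## 1. Known versions of Sylvester's criterion and our new results

### 1.1. Review of criteria based on principal minors

All matrices and vectors are real. We write $a:b$ for $\{a,\ldots,b\}$ and $X_{I,J}$ for the submatrix of $X$ with rows in $I$ and columns in $J$, and we abbreviate $X_{I,I}$ to $X_I$. By Sylvester's criterion, positive definiteness (PD) of a symmetric $m\times m$ matrix is decided by its $m$ leading principal minors, whereas the PSD version requires $\det(X_I)\ge0$ for all nonempty $I$ (Horn and Johnson 2012).

Zhang and Ding (2025) reduced the second count to $m(m+1)/2$. From each interval $a:b$ they keep the endpoints and the indices of a maximal linearly independent set of columns of $X_{(a+1):(b-1)}$. They proved that $X$ is PSD exactly when the resulting principal minors are nonnegative. These index sets depend on $X$. Consequently, when $X$ is the variable of an optimization problem, they must split the problem into cases. How short can the list be if a single list has to serve all matrices?

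Without an assumption on $X$, nothing can be saved. Given $I$, take a matrix indexed by $I$ whose only negative principal minor is its determinant, and pad it with zero rows and columns. This argument depends on zero diagonal entries, so it does not apply to the recognition of correlation matrices. With a positive diagonal, taking the Schur complement of $X_{1,1}$ shows that the $2^{m-1}-1$ sets $I\supsetneq\{1\}$ suffice. We know of no shorter list in the literature.

Our question concerns individual principal minors. Sums of minors, such as the coefficients of the characteristic polynomial, give criteria of a different kind; see Horn and Johnson (2012) and Futorny et al. (2007).

### 1.2. Statement of the new results

We treat the positive diagonal as the first of a sequence of assumptions.

**Definition 1.** For $0\le d<m$, let $\mathcal S_{m,d}$ be the set of symmetric $m\times m$ matrices whose principal submatrices of order at most $d$ are all PD.

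**Definition 2.** A family $\mathcal F$ of subsets of $1:m$ is a *fixed criterion* for $\mathcal S_{m,d}$ if every $X\in\mathcal S_{m,d}$ with $\det(X_I)\ge0$ for all $I\in\mathcal F$ is PSD. Let $s(m,d)$ be the minimum size of a fixed criterion.

Thus $s(m,0)=2^m-1$. For $d\geq1$, rescaling to unit diagonal preserves the signs of all principal minors. Hence $s(m,1)$ is the number of minors needed to recognize correlation matrices, and $s(m,2)$ is the number needed when all off-diagonal entries are known to lie in $(-1,1)$.

**Theorem 1.** *For each fixed $d\ge1$, as $m\to\infty$,*
$$
\{(d+1)!\,2^d-o(1)\}\frac{2^m}{m^d}\ \le\ s(m,d)\ \le\ \{(640d)^d+o(1)\}\frac{2^m}{m^d}.
$$

So a vanishing fraction of the principal minors recognizes all correlation matrices, including the singular ones. Each further order of known definiteness saves one more factor of $m$.

The second theorem allows $d$ to depend on $m$. Define
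$$
L(m,d)=(d+1)\sum_{k=d+1}^m\binom mk\Big/\binom{m-k+d+1}{d}.
$$

**Theorem 2.** *For all $1\le d<m$,*
$$L(m,d)\le s(m,d)\le m^4L(m,d).$$
*For $d=d(m)$, the number $s(m,d)$ is bounded by a polynomial in $m$ if and only if $m-d=O(\sqrt{m\log m})$.*

**Example 1.** The matrix
$$
X=\begin{pmatrix}1&0&0&2\\0&1&1&0\\0&1&1&0\\2&0&0&1\end{pmatrix}
$$
satisfies $\det(X_{a:b})\ge0$ for all $a\le b$, but it is not PSD. Hence the intervals do not form a fixed criterion, even for unit diagonal. Since $L(4,1)=20/3$, the seven sets $I\supsetneq\{1\}$ are optimal for $m=4$. Section 2.3 shows that the analogous list is not optimal for $m=6$.

The lower bounds in both theorems hold for every decision rule based on the signs of a fixed list of principal minors. We have not optimized the constant 640, and we leave the exact leading constant open.

## 2. Toward short fixed criteria

### 2.1. Theoretical results

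We begin with a matrix-dependent criterion. It uses the same kind of column selection as that of Zhang and Ding (2025), but only $m$ determinants. It is a determinantal form of the familiar condition for a bordered matrix to be PSD (Albert 1969).

**Proposition 1.** *Let $X$ be a symmetric $m\times m$ matrix. For $n\in1:m$, let $J_n$ index any maximal linearly independent set of columns of $X_{1:n,\,1:(n-1)}$, with $J_1=\emptyset$. Then $X$ is PSD if and only if $\det(X_{J_n\cup\{n\}})\ge0$ for all $n$.*

To remove the dependence on $X$, we need a family that always contains an admissible $J_n$.

**Definition 3.** A system of vectors $(v_i)_{i\in N}$ is *$d$-independent* if every subsystem of at most $d$ vectors is linearly independent. A *basis* of the system is a set $J\subseteq N$ that indexes a basis of its span. A *$d$-basis list* on $N$ is a family of subsets of $N$ that contains a basis of every $d$-independent system indexed by $N$.

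The next two propositions show that fixed criteria and basis lists are nearly the same objects.

**Proposition 2.** *Let $d\geq1$, and let $\mathcal B_n$ be a $d$-basis list on $1:n$ for each $d\le n<m$. Then*
$$\{J\cup\{n+1\}:\ d\le n<m,\ J\in\mathcal B_n\}$$
*is a fixed criterion for $\mathcal S_{m,d}$.*

**Proposition 3.** *Let $0\le d<m$. Suppose that, for $X\in\mathcal S_{m,d}$, the signs (negative, zero or positive) of the minors $\det(X_I)$, $I\in\mathcal F$, determine whether $X$ is PSD. Then $\mathcal F$ contains a basis of every $d$-independent system $v_1,\ldots,v_m$ of rank greater than $d$, and $|\mathcal F|\ge L(m,d)$.*

Basis lists, in turn, can be built without linear algebra.

**Definition 4.** A *transversal* of disjoint nonempty sets $C_1,\ldots,C_t$ consists of exactly one element from each. A *transversal list* on $N$ is a family that contains a transversal of every partition of $N$.

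**Proposition 4.** *Partition $N$ into $d$ nonempty sets, and take a transversal list on each. The unions $S_1\cup\cdots\cup S_d$, with one set from each list, form a $d$-basis list on $N$.*

**Proposition 5.** *For every $n\geq1$, there is a transversal list on $1:n$ with at most $640\cdot2^n/n$ members.*

### 2.2. General construction

We now describe the lists $\mathcal T_n$ behind Proposition 5. Fix $0<\delta\le1/2$. The proposition uses $\delta=1/2$, and Section 4 uses the other values.

If $n\le40/\delta^4$, let $\mathcal T_n$ consist of all subsets of $1:n$. Otherwise, use Bertrand's postulate to choose a prime $q$ with
$$
\tfrac4{25}\delta^2n<q\le\tfrac8{25}\delta^2n. \tag{1}
$$
Then $25<q<n$. Put $B=1:(n-q)$ and $A=(n-q+1):n$, and identify $A$ with $\mathbb Z_q$. Choose a *shift* $a\in\mathbb Z_q$. For $S\subseteq A$, let
$$p(S)=a-\sum_{j\in S}j\in\mathbb Z_q.$$
With $E=\{0,2,4,\ldots,q-3\}$, define two families of subsets of $A$:
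$$
\mathcal G=\{S: p(S)\in\{0,-1\}\},\qquad
\mathcal H=\{S: p(S)\in E,\ p(S)\notin S,\ p(S)+1\notin S\}.
$$
Finally, let
$$
\mathcal T_n=\{I: I\cap A\in\mathcal G\}\ \cup\ \{I: I\cap A\notin\mathcal H,\ I\cap B\in\mathcal T_{n-q}\}. \tag{2}
$$
The first family in (2) has density about $2/q$. The second has about $7/8$ times the density of $\mathcal T_{n-q}$. For fixed $\delta$, the whole list is specified by $O(\log n)$ primes and shifts.

The form of (2) is the semi-direct sum of Cooper et al. (2002). They used it to show that the smallest asymmetric covering codes of fixed radius $d$ have size $\Theta(2^n/n^d)$. Pikhurko (2025) used a related recursion for Turán systems, and Gao et al. (2026) improved the constants. In our terms, a code of radius one only has to handle partitions in which all classes but one are singletons.

Sums of residues also have precedents. Frankl and Rödl (1985) used them for Turán systems, and Gamboa Quintero and Kantor (2025) used two consecutive residues for partitions into three classes. The new ingredient here is $\mathcal H$, which lets us handle all partitions at once through Lemma 3 below.

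### 2.3. Example: $6\times6$ matrix

The sets containing $1$ form a transversal list on $1:n$ of size $2^{n-1}$. For $n=5$, we can replace its six triples by the five triples $\{i,i+1,i+2\}$, taken modulo 5.

To check this, note that the complements of these triples are the sides of a pentagon. A partition with class sizes $3,1,1$ needs a side inside the large class, and any three vertices contain a side. A partition with class sizes $2,2,1$ needs a side joining the two pairs. Such a side exists because the diagonals contain no 4-cycle.

Propositions 2 and 4 now give a fixed criterion for $\mathcal S_{6,1}$. Start with the 31 sets $I\supsetneq\{1\}$, and replace the six 4-element sets containing both 1 and 6 by
$$\{1,2,3,6\},\quad\{2,3,4,6\},\quad\{3,4,5,6\},\quad\{1,4,5,6\},\quad\{1,2,5,6\}.$$
Since $L(6,1)=25.5$, we obtain $26\le s(6,1)\le30$.

## 3. Application 1: case distinctions in nonlinear semidefinite programs

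Zhang and Ding (2025) replace a $4\times4$ PSD constraint by five systems of scalar constraints, or two in their example with unit diagonal. Each system gives a separate optimization problem. We determine how the number of such problems must grow with $m$.

Call a subset of $\mathcal S_{m,d}$ a *case of length $M$* if it is defined by conditions of the form $>0$, $\ge0$ or $=0$ on at most $M$ principal minors. Let $c(m,d,M)$ be the minimum number of such cases whose union is the set of PSD matrices in $\mathcal S_{m,d}$.

**Corollary 1.** *Fix $d\ge0$. Uniformly for $m^2\le M\le2^{m/2}$,*
$$c(m,d,M)=\Theta\!\left(\frac{2^m}{M\,m^d}\right).$$

In particular, cases of polynomial length must be exponentially many. Splitting into cases can shorten each subproblem, but it does not reduce the order of the total number of minors.

## 4. Application 2: Sterboul's problem on partitions

Let $f(n,k)$ be the minimum size of a family of $k$-subsets of $1:n$ that contains a transversal of every partition into $k$ classes. Sterboul (1975) and, independently, Arocha et al. (1992) proved
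$$
f(n,k)\ge\frac{2}{n-k+2}\binom nk\qquad(2\le k\le n). \tag{3}
$$
Bujtás and Tuza (2009) showed that (3) is asymptotically sharp for $k=o(n^{1/3})$. When $k$ is proportional to $n$, their upper bound is a constant fraction of $\binom nk$, which leaves a gap of order $n$. Our construction reduces this gap to a constant.

**Corollary 2.** *For $0<\delta\le1/2$ and $2\le k\le(1-\delta)n$,*
$$\frac2n\binom nk\le f(n,k)\le\frac{80}{\delta^4\,n}\binom nk.$$

Some restriction on $k$ is necessary, because $f(n,k)\sim\binom nk$ when $n-k$ is fixed (Bujtás and Tuza 2018).

## 5. Proofs

We use three published results.

* **Cauchy–Davenport theorem** (Davenport 1935). If $q$ is prime and $C_1,\ldots,C_t\subseteq\mathbb Z_q$ are nonempty, then $|C_1+\cdots+C_t|\ge\min\{q,\,1+\sum_i(|C_i|-1)\}$.
* **Zero patterns** (Rónyai et al. 2001). A sequence of polynomials in $v$ variables whose degrees sum to $D$ has at most $\binom{D+v}{v}\le(D+1)^v$ patterns of vanishing and nonvanishing.
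* **Binomial medians** (Kaas and Buhrman 1980). A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.

### 5.1. Lemmas

The first lemma extends the double counting behind (3), which corresponds to $d=1$.

**Lemma 1.** *Let $0\le d<k\le m$. If a family $\mathcal F_k$ of $k$-sets contains a basis of every $d$-independent system $v_1,\ldots,v_m$ of rank $k$, then*
$$|\mathcal F_k|\ge(d+1)\binom mk\Big/\binom{m-k+d+1}{d}.$$

*Proof of Lemma 1.* Fix $T\subseteq 1:m$ with $|T|=k-d-1$. Its complement $R$ has $n=m-k+d+1$ elements. We claim that at least $n-d$ members of $\mathcal F_k$ contain $T$.

For $y\in\mathbb R^R$ and $j\in R$, put $w_j=(1,j,\ldots,j^{d-1},y_j)\in\mathbb R^{d+1}$. For every $D\subseteq R$ with $T\cup D\in\mathcal F_k$, impose the equation $\det(w_j:j\in D)=0$. These equations are linear and homogeneous in $y$. If there are fewer than $n-d$ of them, their solution space has dimension at least $d+1$. Some solution $y$ is then not the sequence of values of a polynomial of degree less than $d$. For this $y$, the $w_j$ span $\mathbb R^{d+1}$. They are $d$-independent by the Vandermonde determinant.

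In $\mathbb R^{d+1}\oplus\mathbb R^T$, let $v_j=(w_j,0)$ for $j\in R$ and $v_i=(0,e_i)$ for $i\in T$, where the $e_i$ are the coordinate vectors. This system is $d$-independent and has rank $k$. Its bases are the sets $T\cup D$ with $\det(w_j:j\in D)\ne0$, and none of them lies in $\mathcal F_k$. This contradiction proves the claim.

Summing over $T$ gives $|\mathcal F_k|\binom k{d+1}\ge(n-d)\binom m{k-d-1}$. The lemma follows from the identities
$$\binom m{k-d-1}\binom n{d+1}=\binom mk\binom k{d+1},\qquad (d+1)\binom n{d+1}=(n-d)\binom nd.\qquad\square$$

**Lemma 2.** *A $d$-independent system of $n$ vectors with rank $n-r$ has at least $\binom{r+d}d$ bases.*

*Proof of Lemma 2.* We use the standard deletion and contraction argument, with induction on $r+d$. The cases $r=0$ and $d=0$ are trivial. Otherwise, some $v_j\ne0$ lies in the span of the other vectors.

The bases avoiding $j$ are the bases of the other $n-1$ vectors, so there are at least $\binom{r-1+d}d$ of them. The bases containing $j$ correspond to the bases of the other vectors modulo $v_j$. That system is $(d-1)$-independent with rank $n-1-r$, so it has at least $\binom{r+d-1}{d-1}$ bases. Adding the two bounds completes the induction. $\square$

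The remaining lemmas use the notation of Section 2.2.

**Lemma 3.** *Let $C_1,\ldots,C_t$ be disjoint nonempty subsets of $A$, where $t\ge0$, and let $O=A\setminus\bigcup_iC_i$. If every transversal of $C_1,\ldots,C_t$ belongs to $\mathcal H$, then $S\cup\{j\}\in\mathcal G$ for some transversal $S$ and some $j\in O$.*

*Proof of Lemma 3.* Let $\ell=\sum_i(|C_i|-1)\le q-1$, and let $P$ be the set of values of $p$ on the transversals. The Cauchy–Davenport theorem gives $|P|\ge\ell+1$. This also holds for $t=0$, when the only transversal is empty. We have $P\subseteq E$, and $E$ is disjoint from $E+1$. Therefore $Q=P\cup(P+1)$ has at least $2\ell+2$ elements.

By the definition of $\mathcal H$, each element of $Q$ is missed by some transversal. Hence $Q$ avoids every $C_i$ of size one. The remaining sets $C_i$ contain at most $2\ell$ elements in total, so there is $j\in Q\cap O$. Choose a transversal $S$ with $j\in\{p(S),p(S)+1\}$. Then $p(S\cup\{j\})=p(S)-j\in\{0,-1\}$. $\square$

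**Lemma 4.** *For every choice of the shifts, $\mathcal T_n$ is a transversal list on $1:n$.*

*Proof of Lemma 4.* We use induction on $n$, the case $n\le40/\delta^4$ being trivial. Given a partition of $1:n$, let $C_1,\ldots,C_t$ be its classes contained in $A$. Every other class meets $B$, and these intersections partition $B$.

**Case 1:** some transversal $S$ of $C_1,\ldots,C_t$ is not in $\mathcal H$. By induction, $\mathcal T_{n-q}$ contains a transversal $S'$ of the partition of $B$. Then $S\cup S'$ is a transversal of the given partition and belongs to the second family in (2).

**Case 2:** all such transversals are in $\mathcal H$. Take $S$ and $j$ from Lemma 3. The class of $j$ is not among $C_1,\ldots,C_t$. Extend $S\cup\{j\}$ by one element of $B$ from each class not yet represented. The result is a transversal whose intersection with $A$ is $S\cup\{j\}\in\mathcal G$. It belongs to the first family in (2). $\square$

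**Lemma 5.** *Choose the shifts independently and uniformly at random. There is a nonnegative function $g_n$ on the subsets of $1:n$ with the following properties:*

*(i) $\Pr(I\in\mathcal T_n)\le g_n(I)$ for every $I$;*

*(ii) $g_n$ is nondecreasing under inclusion;*

*(iii) if a random set $Z$ contains each index independently with probability $1-\delta$, then $\gamma_n=\mathbb E\,g_n(Z)\le40/(\delta^4n)$.*

*Proof of Lemma 5.* Put $C=40/\delta^4$. For $n\le C$, take $g_n=1$. For $n>C$ and $S\subseteq A$, let $e(S)$ count the $x\in E$ with $x\notin S$ and $x+1\notin S$. Since $p(S)$ is uniform on $\mathbb Z_q$, we have $\Pr(S\in\mathcal G)=2/q$ and $\Pr(S\in\mathcal H)=e(S)/q$. Define
$$g_n(I)=\frac2q+\left\{1-\frac{e(I\cap A)}q\right\}g_{n-q}(I\cap B).$$
Property (i) follows by induction from (2) and the independence of the shifts. Property (ii) follows by induction because $e$ is nonincreasing.

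For (iii), the sets $Z\cap A$ and $Z\cap B$ are independent. Since $q>25$,
$$\frac{\mathbb E\,e(Z\cap A)}q=\delta^2\,\frac{q-1}{2q}\ge\frac{12}{25}\delta^2.$$
Write $q=x\delta^2n$. By (1), $4/25<x\le8/25$, so $x(12/25-x)\ge32/625>1/20$. The induction hypothesis gives
$$
\begin{aligned}
n\gamma_n&\le\frac2{x\delta^2}+C\,\frac{1-12\delta^2/25}{1-x\delta^2}
\le\frac2{x\delta^2}+C\left\{1-\left(\frac{12}{25}-x\right)\delta^2\right\}\\
&=C+\frac{2-40x(12/25-x)}{x\delta^2}\le C.\qquad\square
\end{aligned}
$$

### 5.2. Proofs of Propositions 1–5

*Proof of Proposition 1.* Necessity is clear. For sufficiency, we show by induction on $n$ that $Y=X_{1:n}$ is PSD. Write $J=J_n$ and $I=J\cup\{n\}$.

The columns of $Y$ indexed by $I$ span all its columns, so $Y=Y_{1:n,I}W$ for some matrix $W$. Taking the rows in $I$ and transposing gives $Y_{1:n,I}=W^{\mathsf T}Y_I$. Hence
$$Y=W^{\mathsf T}Y_IW,\qquad Y_{1:n,J}=W^{\mathsf T}Y_{I,J}.$$
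By the first identity, it suffices to show that $Y_I$ is PSD. By the second, $Y_{I,J}$ has linearly independent columns. If $J=\emptyset$, then $Y_I$ is a nonnegative scalar. Otherwise write
$$Y_I=\begin{pmatrix}Y_J&x\\x^{\mathsf T}&z\end{pmatrix},$$
where $Y_J$ is PSD by induction.

Suppose that $Y_J$ is singular. Because $Y_{I,J}$ has independent columns, the map $u\mapsto x^{\mathsf T}u$ is injective on $\ker Y_J$. Thus this kernel is spanned by one unit vector $u$, and $x^{\mathsf T}u\ne0$. The adjugate of $Y_J$ is $\pi uu^{\mathsf T}$, where $\pi>0$ is the product of the nonzero eigenvalues of $Y_J$. Therefore
$$\det(Y_I)=z\det(Y_J)-x^{\mathsf T}\operatorname{adj}(Y_J)\,x=-\pi(x^{\mathsf T}u)^2<0,$$
contrary to the assumption. So $Y_J$ is PD. Its Schur complement in $Y_I$ is $\det(Y_I)/\det(Y_J)\ge0$, and hence $Y_I$ is PSD. $\square$

*Proof of Proposition 2.* Let $X\in\mathcal S_{m,d}$ have nonnegative minors on the stated family. The columns of $X_{1:(n+1),1:n}$ are $d$-independent, because the columns indexed by a set $D$ with $|D|\le d$ contain the nonsingular submatrix $X_D$. For $n\ge d$, we can therefore choose $J_{n+1}\in\mathcal B_n$ in Proposition 1, and the corresponding minor is nonnegative. For $n<d$, the minor has order at most $d$ and is positive. Hence $X$ is PSD. $\square$

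*Proof of Proposition 3.* Represent a $d$-independent system of rank $k>d$ by the columns of a $k\times m$ matrix $V$. Let $P_I$ be the orthogonal projection onto the span of the columns in $I$. Choose a unit vector $u\in\mathbb R^k$ outside the finitely many proper subspaces spanned by columns. Then choose $\epsilon>0$ so small that $(1+\epsilon)\|P_Iu\|^2<1$ for all these subspaces. Set
$$X^+=V^{\mathsf T}V,\qquad X^-=V^{\mathsf T}V-(1+\epsilon)V^{\mathsf T}uu^{\mathsf T}V.$$

If the columns in $I$ are dependent, then $\det(X^+_I)=\det(X^-_I)=0$. If they are independent, then $\det(X_I^+)>0$, and the determinant formula for a rank-one update gives
$$\det(X_I^-)=\det(X_I^+)\{1-(1+\epsilon)\|P_Iu\|^2\}.$$
This is positive when $|I|<k$ and negative when $I$ is a basis.

Thus both matrices lie in $\mathcal S_{m,d}$, only $X^+$ is PSD, and their principal minors differ in sign only at the bases. So $\mathcal F$ contains a basis. Summing Lemma 1 over $k$ gives $|\mathcal F|\ge L(m,d)$. $\square$

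*Proof of Proposition 4.* We use induction on $d$, starting with the list $\{\emptyset\}$ on the empty set for $d=0$. For $d\geq1$, let $A$ be the last part and $B=N\setminus A$. By induction, the unions from the first $d-1$ lists form a $(d-1)$-basis list $\mathcal B$ on $B$.

Take a $d$-independent system, and let $U_0$ be the span of the vectors indexed by $B$. Add vectors of the system one at a time to obtain $U_0\subset U_1\subset\cdots\subset U_t$, where each step raises the dimension by one and $U_t$ is the span of the whole system. Define
$$A_0=\{j\in A:v_j\in U_0\},\qquad A_i=\{j\in A:v_j\in U_i\setminus U_{i-1}\}\quad(1\le i\le t).$$
These sets partition $A$, except that $A_0$ may be empty. The list on $A$ contains a transversal $S$ of the nonempty ones. The vectors indexed by $S\setminus A_0$ form a basis of $U_t/U_0$.

If $A_0=\emptyset$, choose $S'\in\mathcal B$ indexing a basis of $U_0$. Otherwise $S\cap A_0=\{j\}$ with $v_j\ne0$. The vectors indexed by $B$ are $(d-1)$-independent modulo $v_j$, so we can choose $S'\in\mathcal B$ indexing a basis of $U_0/\mathbb Rv_j$. In either case, $S\cup S'$ is a basis of the system. $\square$

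*Proof of Proposition 5.* Take $\delta=1/2$, so that $Z$ in Lemma 5 is uniformly distributed. Then
$$\mathbb E|\mathcal T_n|\le\sum_Ig_n(I)=2^n\gamma_n\le640\cdot2^n/n.$$
Some choice of shifts satisfies this bound, and Lemma 4 applies to it. $\square$

### 5.3. Proofs of Theorems 1–2 and Corollaries 1–2

*Proof of Theorem 1.* Proposition 3 gives $s(m,d)\ge L(m,d)$. The values of $k$ with $|k-m/2|\le m^{2/3}$ account for $\{1-o(1)\}2^m$ of $\sum_k\binom mk$. For these values, $\binom{m-k+d+1}d\sim(m/2)^d/d!$ uniformly. This proves the lower bound.

For $n\ge d$, split $1:n$ into $d$ parts of size at least $\lfloor n/d\rfloor$. Propositions 4 and 5 give a $d$-basis list with
$$|\mathcal B_n|\le2^n\left(\frac{640}{\lfloor n/d\rfloor}\right)^d. \tag{4}$$
By Proposition 2, $s(m,d)\le\sum_{n=d}^{m-1}|\mathcal B_n|$. The terms with $n<m-\sqrt m$ contribute $O(2^{m-\sqrt m})$. The others contribute at most $\{1+o(1)\}2^m(640d/m)^d$. $\square$

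*Proof of Theorem 2.* The lower bound is Proposition 3. Put $h=m-d$ and $\rho_{n,r}=\binom nr/\binom{r+d}d$. Substituting $r=m-k$ gives
$$
L(m,d)=\sum_{r=0}^{h-1}\frac{(d+1)(r+1)}{r+d+1}\,\rho_{m,r}, \tag{5}
$$
where every coefficient of $\rho_{m,r}$ lies between $1$ and $m$.

**Step 1: the upper bound.** Fix $d\le k\le n<m$ and let $r=n-k$, so that $\rho_{n,r}\geq1$. The bases of a system of $n$ vectors with rank $k$ are determined by the zero pattern of the maximal minors of a $k\times n$ matrix. The number of such patterns is at most $(k2^n+1)^{kn}\le4^{n^3}$.

Draw $\lceil2n^3\rho_{n,r}\rceil\le3n^3\rho_{n,r}$ independent uniform $k$-subsets of $1:n$. By Lemma 2, each is a basis of a given $d$-independent system of rank $k$ with probability at least $1/\rho_{n,r}$. The probability that none is a basis is at most $e^{-2n^3}<4^{-n^3}$. By the union bound, some outcome contains a basis of every such system.

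Combining the ranks $k\in d:n$ and using (5), we obtain a $d$-basis list on $1:n$ of size at most
$$3n^3\sum_{r=0}^{n-d}\rho_{n,r}\le3n^3L(m,d).$$
Since $\sum_{n<m}3n^3\le m^4$, Proposition 2 gives $s(m,d)\le m^4L(m,d)$.

**Step 2: the threshold.** For $0\le r<h$,
$$\rho_{m,r}=\prod_{i=1}^r\left(1+\frac{h-r}{d+i}\right).$$
We have $d\le d+i\le m$. Also, $1+x\ge2^x$ on $[0,1]$, and $1+x\le e^x$. Hence
$$2^{r(h-r)/m}\le\rho_{m,r}\le e^{h^2/(4d)}.$$
Taking $r=\lfloor h/2\rfloor$ in the lower estimate, and using (5) and Step 1, we obtain
$$2^{\lfloor h^2/4\rfloor/m}\le s(m,d)\le m^6e^{h^2/(4d)}.$$
If $s(m,d)$ is polynomially bounded, the left inequality forces $h^2=O(m\log m)$. Conversely, if $h^2=O(m\log m)$, then $d\sim m$ and the right side is polynomially bounded. $\square$

*Proof of Corollary 1.* The signs of all minors occurring in the cases determine whether $X\in\mathcal S_{m,d}$ is PSD. By Proposition 3, $M\,c(m,d,M)\ge L(m,d)=\Omega(2^m/m^d)$.

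For the upper bound, choose an integer $t$ with $M/8<2^t\le M/4$, and put $n=m-t\ge m/2$. Take the list $\mathcal B_n$ from (4), or all subsets of $1:n$ if $d=0$. For each $J\in\mathcal B_n$, form the case with the following conditions:

1. the leading principal minors of $X_J$ are positive;
2. $\det(X_{J\cup\{i\}})=0$ and $\det(X_{J\cup\{i,j\}})=0$ for all $i\in(1:n)\setminus J$ and $j\in(1:m)\setminus(J\cup\{i\})$;
3. $\det(X_{J\cup K})\ge0$ for all nonempty $K\subseteq(n+1):m$.

This case involves at most $m(m+1)/2+2^t\le M$ minors.

Under condition 1, $X_J$ is PD. Let $Y$ be its Schur complement in $X$, with $Y=X$ if $J=\emptyset$. Condition 2 says that the rows of $Y$ indexed by $(1:n)\setminus J$ vanish. Condition 3 says that the remaining block of $Y$ is PSD. So every matrix in the case is PSD.

Conversely, a PSD matrix in $\mathcal S_{m,d}$ is the Gram matrix of a $d$-independent system. Some $J\in\mathcal B_n$ is a basis of its first $n$ vectors, and conditions 1–3 hold for this $J$. The number of cases is $|\mathcal B_n|=O(2^n/n^d)=O\{2^m/(Mm^d)\}$. $\square$

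*Proof of Corollary 2.* The lower bound follows from (3). For the upper bound, let $\bar g_j$ be the average of $g_n$ over the $j$-subsets of $1:n$. By Lemma 5(ii), $\bar g_j$ is nondecreasing in $j$. The size of $Z$ is binomial with mean $(1-\delta)n\ge k$, so
$$\frac{40}{\delta^4n}\ge\gamma_n\ge\Pr(|Z|\ge k)\,\bar g_k\ge\frac{\bar g_k}2.$$
By Lemma 5(i), some choice of shifts makes the number of $k$-sets in $\mathcal T_n$ at most $80\binom nk/(\delta^4n)$. By Lemma 4, these sets include a transversal of every partition into $k$ classes. $\square$

## References

Albert, A. (1969). Conditions for positive and nonnegative definiteness in terms of pseudoinverses. *SIAM Journal on Applied Mathematics* 17, 434–440.

Arocha, J. L., J. Bracho, and V. Neumann-Lara (1992). On the minimum size of tight hypergraphs. *Journal of Graph Theory* 16, 319–326.

Bujtás, Cs. and Zs. Tuza (2009). Smallest set-transversals of $k$-partitions. *Graphs and Combinatorics* 25, 807–816.

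Bujtás, Cs. and Zs. Tuza (2018). Partition-crossing hypergraphs. *Acta Cybernetica* 23, 815–828.

Cooper, J. N., R. B. Ellis, and A. B. Kahng (2002). Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A* 100, 232–249.

Davenport, H. (1935). On the addition of residue classes. *Journal of the London Mathematical Society* 10, 30–32.

Frankl, P. and V. Rödl (1985). Lower bounds for Turán's problem. *Graphs and Combinatorics* 1, 213–216.

Futorny, V., V. V. Sergeichuk, and N. Zharko (2007). Positivity criteria generalizing the leading principal minors criterion. *Positivity* 11, 191–199.

Gamboa Quintero, G. and I. Kantor (2025). Minimum blocking sets for families of partitions. arXiv:2505.15362.

Gao, J., P. Kuang, O. Pikhurko, and Y. Wang (2026). An improved bound on the minimum size of Turán $(r+1,r)$-systems. arXiv:2608.23967.

Horn, R. A. and C. R. Johnson (2012). *Matrix Analysis*. Cambridge: Cambridge University Press.

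Kaas, R. and J. M. Buhrman (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Pikhurko, O. (2025). Constructions of Turán systems that are tight up to a multiplicative constant. *Advances in Mathematics* 464, 110148.

Rónyai, L., L. Babai, and M. K. Ganapathy (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* 14, 717–735.

Sterboul, F. (1975). Un problème extrémal pour les graphes et les hypergraphes. *Discrete Mathematics* 11, 71–78.

Zhang, M. and P. Ding (2025). A stronger Sylvester's criterion for positive semidefinite matrices. arXiv:2501.00894.
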